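# Limiting Cell Shapes and k-means Error of Minimum Density Hyperplane Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering method of Hofmeyr (2021) grows a tree of minimum density hyperplanes far beyond the number of clusters, and then prunes it by sum-of-squares. We ask what the splitting rule does once there are no clusters left to separate. We study the population tree, with globally optimal splits passing through or sufficiently near the mean of each cell, for a continuous positive density on a convex body. In every dimension, a sufficiently deep tree pruned to $K$ leaves is within a constant factor of the optimal $K$-means error. The factor depends only on the dimension and on the ratio of the extreme values of the density. In the plane, for Lipschitz densities, the cells containing almost any given point converge in shape to rectangles, whatever the shape of the support. If in addition the splits pass exactly through the means, then the factor lies asymptotically between $3\sqrt3/5\approx1.04$ and $4\sqrt3/5\approx1.39$, and both constants are sharp. For such splits the convergence to rectangles also holds for finite Gaussian mixtures in the plane.

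## 1 Introduction

A hyperplane along which a probability density has a small integral tends to pass between the clusters of the distribution. This criterion was formalised by Ben-David et al. (2009), and developed into the Minimum Density Hyperplane (MDH) method by Pavlidis et al. (2016). Hofmeyr (2021) estimates a whole tree of such hyperplanes incrementally. The tree is grown to a fixed depth, whether or not its cells contain further clusters. It is then pruned greedily by within-cluster sum-of-squares, and the number of clusters is chosen by an elbow rule.

We consider the population version of this tree. Let $X$ have density $f$ on $\mathbb R^d$, and for a unit vector $\mathbf v$ let $H(\mathbf v,b)=\{\mathbf x:\mathbf v^\top\mathbf x=b\}$. The root cell is the support of $f$. A cell $A$, on which $X$ has conditional mean $\boldsymbol\mu_A$ and covariance $\Sigma_A$, is split by a global solution of

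$$
\min_{\mathbf v,b}\int_{H(\mathbf v,b)\cap A}f\qquad\text{subject to}\qquad |b-\mathbf v^\top\boldsymbol\mu_A|\le\alpha\sqrt{\mathbf v^\top\Sigma_A\mathbf v},\tag{1}
$$

with ties broken arbitrarily. The constraint is that of Pavlidis et al. (2016), which Hofmeyr (2021) imposes through a penalty.

In a deep tree most splits occur where the density is nearly constant, so that there is no valley to find. These splits nevertheless determine the sum-of-squares curve on which pruning and model selection rely. It is therefore natural to ask what cells they produce, and whether a rule which never looks at the sum-of-squares can compete with $k$-means.

Related questions have been studied for other splitting rules. For random projection trees Dasgupta and Freund (2009) obtain quantisation error $K^{-1/O(d)}$ with $K$ leaves, where $d$ is an intrinsic dimension. Verma et al. (2009) give bounds of the same kind for principal direction and 2-means trees. These results allow more general distributions than ours, but determine the exponent only up to a constant factor, and so give no bounded ratio to the $k$-means optimum.

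Concerning shape, Hamilton et al. (2020), motivated by Szlam et al. (2005), conjecture that iterated spectral cuts of a planar domain converge, with certain exceptions, to rectangles of side ratio at most two. They also ask whether the even and odd iterates converge separately, and they prove stability results for domains which are already nearly rectangular. Single shortest bisecting chords are studied by Esposito et al. (2012), and recursive division through the centroid in random or principal directions by Vazquez (2026). We know of no earlier result on the limiting shape or the sum-of-squares of MDH trees.

We prove a constant-factor comparison with $k$-means in every dimension, for continuous positive densities on convex bodies and small $\alpha$. For Lipschitz densities in the plane we prove convergence to rectangles almost everywhere, starting from any convex body. When $\alpha=0$ this answers the MDH analogues of both the conjecture and the question of Hamilton et al. (2020). We make no claim about spectral cuts themselves.

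Section 2 bounds the sum-of-squares of the pruned tree, and Section 3 determines the limiting shape of planar cells. Section 4 combines the two to obtain sharp constants. Some supporting derivations are given in the appendix.

## 2 Sum-of-Squares of the Pruned Tree

For a cell $A$ with children $A',A''$, write $|A|$ for its volume and $P(A)$ for its probability, and let

$$
SS(A)=\int_A\|\mathbf x-\boldsymbol\mu_A\|^2f(\mathbf x)\,d\mathbf x,\qquad G(A)=SS(A)-SS(A')-SS(A'').
$$

Pruning begins with the complete tree having $D$ levels of splits. At each step it considers the pre-terminal nodes, i.e., those whose children are both leaves, and removes the split with the least gain $G$. Let $T_K$ be the resulting tree with $K$ leaves, and $SS(T_K)$ the total over its leaves. The optimal $K$-means error is

$$
W_K=\min_{\mathbf c_1,\dots,\mathbf c_K}E\Big[\min_i\|X-\mathbf c_i\|^2\Big].
$$

We make the following assumptions.

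1. The support of $f$ is a convex body $S\subset\mathbb R^d$, $d\ge2$, on which $f$ is continuous and positive. We put $\kappa=\max_Sf/\min_Sf$.
2. The constraint parameter satisfies $0\le\alpha\le1/(2\kappa)$.

The first holds, for example, for any Gaussian mixture truncated to a convex body. The second keeps feasible hyperplanes away from the extremities of a cell. In this section $c$ and $C$ denote positive constants depending only on $d$ and $\kappa$, whose values may change between occurrences. We show that *under Assumptions 1 and 2,*

$$
SS(T_K)\le C\,W_K\qquad\text{for all }K\ge2\text{ and }D\ge C\log K.\tag{2}
$$

Every cell $A$ has the following properties, which are derived in the appendix.

- **(i)** Each child of $A$ contains a translate of $cA$, and a point at distance at least $c\operatorname{diam}A$ from the splitting hyperplane.
- **(ii)** $cP(A)(\operatorname{diam}A)^2\le G(A)\le SS(A)\le P(A)(\operatorname{diam}A)^2$.
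- **(iii)** For some $m=m(d,\kappa)$, every descendant $m$ levels below $A$ has at most half the diameter of $A$.

Property (iii) alone gives the wrong exponent, since it allows many thin cells. To count cells accurately we use the intrinsic volumes $V_0,\dots,V_d$ (Schneider, 2014). These are monotone under inclusion, $V_0=1$, $V_d$ is volume, and a split by a hyperplane $H$ satisfies

$$
V_k(A')+V_k(A'')=V_k(A)+V_k(A\cap H).
$$

By John's theorem a compact convex set contains a box, and lies in a translate of a bounded multiple of that box. Its $k$-th intrinsic volume is therefore comparable to the largest $k$-dimensional volume of a simplex inside it. Take such a simplex in $A\cap H$, and add the point given by (i) as a further vertex. This gives

$$
V_k(A\cap H)\le C\,\frac{V_{k+1}(A)}{\operatorname{diam}A},\qquad 0\le k<d.\tag{3}
$$

Now let $\mathcal P_A(\delta)$ be the partition obtained from $A$ by splitting cells until their diameters are at most $\delta$, and let $U_k(\delta)$ be the sum of $V_k$ over its members. By (iii), passing from $\mathcal P_A(2\delta)$ to $\mathcal P_A(\delta)$ takes at most $m$ rounds of splitting. Only cells of diameter greater than $\delta$ are split, and splitting never decreases the sum of $V_{k+1}$. Hence Eq. (3) gives

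$$
U_k(\delta)\le U_k(2\delta)+C\delta^{-1}U_{k+1}(\delta).
$$

We also have $U_d(\delta)=V_d(A)$, and $U_k(\delta)=V_k(A)$ for large $\delta$. Summing over the scales $2^j\delta$ and using downward induction on $k$, we obtain $U_k(\delta)\le C\sum_{i\ge k}V_i(A)\delta^{k-i}$. The case $k=0$ is

$$
\#\mathcal P_A(\delta)\le C\,N_A(\delta),\qquad N_A(\delta):=\sum_{i=0}^dV_i(A)\delta^{-i}.\tag{4}
$$

Write $N=N_S$. If the box associated with $S$ has sides $a_1,\dots,a_d$, then $N(\delta)$ is comparable to $\prod_i(1+a_i/\delta)$. Any set $B$ of diameter at most $\delta$ therefore satisfies

$$
P(B)\le C\prod_i\min\{1,\delta/a_i\}\le C/N(\delta).\tag{5}
$$

We next view pruning as thresholding, a device familiar from adaptive tree approximation (Binev and DeVore, 2004). Let $\lambda$ be the largest gain removed on the way to $T_K$. Every leaf of $T_K$ above the bottom level has gain at most $\lambda$. When the split with gain $\lambda$ was removed, all pre-terminal nodes had gain at least $\lambda$. Thus every internal node of $T_K$ contains a cell, possibly itself, with gain at least $\lambda$.

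In fact no leaf is at the bottom level. Some leaf has level at most $\log_2K$, so (i) and (ii) give $\lambda\ge K^{-C}(\operatorname{diam}S)^2$. An internal node at level $D-1$ would give $\lambda\le4^{-\lfloor(D-1)/m\rfloor}(\operatorname{diam}S)^2$, which is impossible if the constant in the condition on $D$ is large enough. By (ii), every leaf therefore has sum-of-squares at most $C\lambda$.

Define $\delta$ by $\delta^2/N(\delta)=\lambda$. By (ii) and Eq. (5), an internal node of diameter $t$ satisfies $\lambda\le Ct^2/N(t)$. Since $N$ is decreasing this implies $t>c\delta$, and Eq. (4) yields

$$
K\le CN(\delta),\qquad SS(T_K)\le CK\lambda\le C\delta^2.\tag{6}
$$

The root is internal, so $V_1(S)/\delta\ge c$. For $0<\epsilon\le1$ it follows that $N(\epsilon\delta)\ge(N(\delta)-1)/\epsilon\ge cN(\delta)/\epsilon$. By Eqs. (5) and (6), any $K$ balls of diameter $\epsilon\delta$ have total probability at most $C\epsilon$. Choosing $\epsilon$ to make this at most $1/2$ gives $W_K\ge c\delta^2$, which proves Eq. (2).

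This result also determines the behaviour of the elbow rule. For a given $K_{\max}=M$, the rule of Hofmeyr (2021) minimises over $1<K<M$ the quantity

$$
\arctan\frac{x_K}{1-y_K}+\arctan\frac{y_K}{1-x_K},\qquad x_K=\frac{K-1}{M-1},\quad y_K=\frac{SS(T_K)-SS(T_M)}{SS(T_1)-SS(T_M)}.
$$

Fix $f$, and let $M\to\infty$ with $D\ge C\log M$. Eq. (5) and a covering of $S$ give $W_K\asymp K^{-2/d}$, so $SS(T_K)\asymp K^{-2/d}$ for $K\le M$. The criterion is at least $\frac\pi4(x_K+y_K)$, and is $O(M^{-2/(d+2)})$ at $K=\lceil M^{d/(d+2)}\rceil$. At a minimiser both $x_K$ and $y_K$ are therefore $O(M^{-2/(d+2)})$, which forces $K\asymp M^{d/(d+2)}$. This rate of growth does not depend on how many modes $f$ has.

## 3 The Limiting Shape of Cells in the Plane

Let $A_n(\mathbf x)$ be the cell at level $n$ which contains $\mathbf x$. We add one assumption, in which $\alpha_0>0$ is an absolute constant fixed in Section 3.3.

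3. We have $d=2$, the density is Lipschitz on $S$, and $\alpha\le\alpha_0$.

Let $\mathcal R_\alpha$ be the set of rectangles whose longer side is at most $\rho_\alpha=2/(1-\alpha/\sqrt3)$ times the shorter, and let $d_H$ be Hausdorff distance. We show that *under Assumptions 1–3, for almost every $\mathbf x\in S$, the cells $A_n(\mathbf x)$ are eventually quadrilaterals and*

$$
\lim_{n\to\infty}\ \inf_{R\in\mathcal R_\alpha}\frac{d_H(A_n(\mathbf x),R)}{\operatorname{diam}A_n(\mathbf x)}=0.\tag{7}
$$

Two further conclusions for $\alpha=0$ are proved in the appendix. *At almost every point the side ratios at even and odd levels converge to limits $\rho$ and $2/\rho$, for some $\rho=\rho(\mathbf x)\in[1,2]$. Both this and Eq. (7) also hold for every finite Gaussian mixture on $\mathbb R^2$ with non-singular components.*

We first show that quadrilaterals with angles near $90^\circ$ reproduce themselves, and that their angles tend to right angles. We then show that such a quadrilateral arises from every convex body. We call a tree *exact* if $f$ is constant and $\alpha=0$, so that each cell is split by a shortest chord through its centroid.

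### 3.1 Properties of an optimal chord

For a cell $A$ put $\kappa_A=\max_Af/\min_Af$ and $\eta=\alpha+\kappa_A-1$. Throughout this subsection $\eta$ is at most a sufficiently small absolute constant $\eta_0$. The splitting line contains the point

$$
\mathbf p=\boldsymbol\mu_A+\frac{b-\mathbf v^\top\boldsymbol\mu_A}{\mathbf v^\top\Sigma_A\mathbf v}\,\Sigma_A\mathbf v,
$$

and by the Cauchy–Schwarz inequality every line through $\mathbf p$ is feasible. In any direction, $\mathbf p$ differs from the centroid of $A$ by at most $\eta$ times the width of $A$ in that direction.

First consider when a corner can be cut off. Let the splitting chord have length $\ell$, and suppose that one child is a triangle with angle $\omega$ opposite the chord. Every chord through $\mathbf p$ has length at least $\ell/\kappa_A$, so integration in polar coordinates about $\mathbf p$ gives $|A|\ge\pi\ell^2/(4\kappa_A^2)$. The triangle has area at most $\frac14\ell^2\cot(\omega/2)$.

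By Winternitz's theorem a line through the centroid leaves at least $4/9$ of the area on each side (see Grünbaum, 1960). A chord has length at most $2|A|$ divided by the width normal to it, so translating this line to $\mathbf p$ transfers area at most $2\eta|A|$. Hence

$$
\frac{\pi\ell^2}{4\kappa_A^2}\le|A|\le\frac{\ell^2\cot(\omega/2)}{4(4/9-2\eta)}.\tag{8}
$$

Since $\cot35.75^\circ<1.390<1.396<4\pi/9$, we have $\omega<71.5^\circ$. Consequently, *a quadrilateral whose angles are all at least $71.5^\circ$ is split by a chord joining interior points of opposite sides.*

Next consider the direction of the chord. Let its ends be $\mathbf x_\pm=\mathbf p\pm a_\pm(\cos\varphi,\sin\varphi)$. Choose supporting lines at these ends, with outer normals at angles $\varphi+e_+$ and $\varphi+\pi+e_-$, where $|e_\pm|<\pi/2$. After rotating the chord through an angle $t$ about $\mathbf p$, the distances along it to these lines are $a_\pm\cos e_\pm/\cos(t-e_\pm)$.

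Extend $f$ to a positive Lipschitz function near $A$. The segment between the supporting lines contains the rotated chord, so the integral of $f$ over this segment has a local minimum at $t=0$. Expanding to first order for both signs of $t$ gives

$$
\big|f(\mathbf x_+)a_+\tan e_++f(\mathbf x_-)a_-\tan e_-\big|\le\tfrac12\operatorname{Lip}(f)\,(a_+^2+a_-^2).\tag{9}
$$

In an exact tree the right hand side is zero, and this is the classical condition for Philo's line. Since it holds for every choice of supporting lines, a chord in an exact tree never ends at a vertex.

The centroid is at least a third of the width from any supporting line, so $a_\pm/\ell\ge1/3-\eta$. The ratio $r=f(\mathbf x_-)a_-/(f(\mathbf x_+)a_+)$ thus lies in $[1/3,3]$, and in $[1/2,2]$ for an exact tree. By concavity of the arctangent on $[0,\infty)$, we have $\arctan(r\tan e)=r'e$ for some $r'$ between $1$ and $r$. Eq. (9) therefore gives

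$$
e_+=-r'e_-+O(\operatorname{diam}A).\tag{10}
$$

The implied constant depends on $f$, and the error vanishes in an exact tree.

For a quadrilateral with outer normals at angles $\nu_1<\nu_2<\nu_3<\nu_4<\nu_1+2\pi$, call $\tau_i=\nu_i-i\pi/2$ the *tilt* of side $i$, and $\max_i\tau_i-\min_i\tau_i$ the *spread*. The angle between sides $i$ and $i+1$, taken cyclically, is $90^\circ-(\tau_{i+1}-\tau_i)$.

If the chord joins sides 2 and 4, it replaces side 1 in one child and side 3 in the other. Taking $\mathbf x_+$ on side 2, its tilt in both children is $\tau=\tau_2-e_+=\tau_4-e_-$. By Eq. (10),

$$
\tau=\theta\tau_2+(1-\theta)\tau_4+O(\operatorname{diam}A),\qquad\theta=\frac1{1+r'}\in[\tfrac14,\tfrac34].\tag{11}
$$

The same holds with the pairs of sides exchanged. By (iii), the errors along any branch below $A$ sum to $O(\operatorname{diam}A)$.

Call a quadrilateral *nearly right* if its spread is less than $18^\circ$. If such a cell $A$ is sufficiently small, induction using Eqs. (8) and (11) shows that all its descendants are quadrilaterals of spread less than $18.5^\circ$. Their spreads exceed that of $A$ by at most $O(\operatorname{diam}A)$, and in an exact tree they do not exceed it at all.

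The spread also contracts, by an argument of the kind used for asynchronous averaging (Tsitsiklis et al., 1986). Suppose that all splits below a quadrilateral $A$ join opposite sides, and follow a point lying on no cell boundary. By (iii), all four sides of $A$ are eventually replaced. Let $B$ be the first cell for which this has happened, and say that side 3 was replaced last.

Ignore the errors in Eq. (11) for the moment, so that all tilts remain in the interval $J$ spanned by those of $A$. Each replacement of side 2 or 4 puts weight at least $1/4$ on the original $\tau_3$, and hence so does the new side 3. There are two cases for side 1 of $B$.

- If it was created after some replacement of side 2 or 4, it puts weight at least $1/16$ on the original $\tau_3$.
- Otherwise it was in place during every replacement of sides 2 and 4. The other three tilts of $B$ then put weight at least $1/4$ on its tilt.

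In both cases the tilts of $B$ lie in $\frac1{16}t+\frac{15}{16}J$ for a single $t\in J$. Restoring the errors gives

$$
\operatorname{spread}(B)\le\tfrac{15}{16}\operatorname{spread}(A)+O(\operatorname{diam}A).\tag{12}
$$

Repeating this shows that the spread tends to zero along the branch.

### 3.2 Every exact tree contains a nearly right quadrilateral

We use a compactness property, which is verified in the appendix.

- **(iv)** Suppose that trees are grown from convex bodies converging to a convex body $A$, with $\eta\to0$ at their roots. Along a subsequence they converge, node by node, to an exact tree on $A$. If this limit contains a nearly right quadrilateral, then at some fixed node so do all sufficiently late trees in the subsequence.

Suppose first that an exact tree contains no triangle. By (iii) it has a cell in the interior of the root, and this cell is a polygon. The children of an $n$-gon have at most $n+4$ vertices in total, so for $n\ge5$ one of them has fewer than $n$. We thus reach a quadrilateral. As there are no triangles, all later splits join opposite sides, and Eq. (12) produces a nearly right quadrilateral.

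Suppose instead that the tree contains a triangle, and follow its successive triangular children. Each inherits an angle $\omega<71.5^\circ$ and acquires the angles $90^\circ-|e_\pm|$. Here $|e_+|+|e_-|=\omega$, and $|e_\pm|\le2\omega/3$ by Eq. (10). The new angles exceed $42^\circ$, so these triangles stay in a compact family of shapes.

For a triangle let $q$ be the square of its shortest side divided by its area. The splitting chord is at most $2/3$ of the shortest side, as is seen from the parallel chord through the centroid. The triangular child has at least $4/9$ of the area. Hence $q$ is non-increasing along the branch, and it converges to a positive limit. Applying (iv) to the rescaled subtrees, it suffices to treat an exact tree whose root is a triangle with the same value of $q$ as its triangular child.

In that case both of the preceding bounds are equalities. If a chord through the centroid cuts off fractions $u,w$ of two sides, then $1/u+1/w=3$, so the area fraction $uw$ equals $4/9$ only when $u=w=2/3$. The chord is therefore parallel to a shortest side, and $a_+=a_-$. By Eq. (9) the triangle is isosceles, with apex angle $2\beta\le60^\circ$. Its other child is an isosceles trapezoid with angles $90^\circ\pm\beta$ and bases in the ratio $2/3$.

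Now consider any trapezoid whose angles are at least $60^\circ$, and whose shorter base is at least $2/3$ of the longer. Let the bases have average $L$ and difference $\Delta\le2L/5$. The chord through the centroid parallel to the bases has length

$$
L+\frac{\Delta^2}{12L}\in\big[L,\tfrac{76}{75}L\big].\tag{13}
$$

This length and the height are both at least $\ell$, so the area is at least $\frac{75}{76}\ell^2>0.986\,\ell^2$. If one child were a triangle, Eq. (8) would bound the area by $\frac{9\sqrt3}{16}\ell^2<0.975\,\ell^2$. Such a trapezoid is therefore split between opposite sides.

If our isosceles trapezoid is split between its legs, the chord is parallel to the bases. Indeed, at inclination $t$ to the bases its length is proportional to $\sec(t-\beta)+\sec(t+\beta)$, which is even and strictly convex. Both children are then isosceles trapezoids with the same angles and base ratio at least $2/3$. Their bases are no shorter than the original short base, so by (iii) this cannot continue indefinitely.

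Eventually the chord joins the bases, and by Eq. (11) it is the axis of symmetry. After a rotation, one child has tilts $(0,\beta,0,0)$. It is a right trapezoid with base ratio at least $2/3$, so it too is split between opposite sides. If the chord joins its bases, then one child is a rectangle and we are done.

Otherwise the chord joins sides 2 and 4. Measure distance from either of these sides parallel to the bases. This distance never exceeds the longer base. At the centroid it is half the length in Eq. (13), and so at least $5/12$ of the longer base. It follows that $a_\pm/\ell\ge5/12$, so $r'\in[5/7,7/5]$, and the new tilt $\gamma\in[0,\beta]$ satisfies

$$
\max\{\gamma,\beta-\gamma\}\le\tfrac7{12}\beta\le17.5^\circ.\tag{14}
$$

Pass to the child with tilts $(\gamma,\beta,0,0)$. By Eq. (14), any quadrilateral with tilts $(\gamma,\beta,\gamma',0)$, where $\gamma'\in[0,\beta]$, has all angles at least $72.5^\circ$, and so is split between opposite sides. As long as the chord joins sides 2 and 4, follow the child containing side 1, whose tilts again have this form. Side 1 is retained in full, so by (iii) some chord eventually joins sides 1 and 3.

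The tilt of that chord lies between $\gamma$ and $\gamma'$. If $\gamma'\le\gamma$, the child containing side 4 has all its tilts in $[0,\gamma]$. If $\gamma'>\gamma$, the child containing side 2 has all its tilts in $[\gamma,\beta]$. In either case Eq. (14) shows that the child is nearly right, as required.

### 3.3 Convergence almost everywhere

Suppose that $\kappa_A\le2$ and $\alpha\le1/4$. Then Eq. (4) gives $\#\mathcal P_A(\delta)\le C_0|A|/\delta^2$ for all sufficiently small $\delta$, with $C_0$ absolute. Members with area less than $\delta^2/(2C_0)$ cover at most half of $A$. The other members $B$ satisfy $(\operatorname{diam}B)^2\le2C_0|B|$, and we call cells with this property *fat*. Up to translation and scaling, fat convex bodies form a compact family.

There are absolute constants $\eta_1>0$ and $n_1$ such that every fat cell with $\eta\le\eta_1$ has a nearly right descendant within $n_1$ levels. If not, there would be a sequence of fat cells with $\eta\to0$, the $n$-th having no such descendant within $n$ levels. This contradicts (iv) and Section 3.2. We set $\alpha_0=\frac12\min\{\eta_0,\eta_1,\frac12\}$, so that the preceding arguments apply to all sufficiently small cells.

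By (i), a fixed fraction of the area of every small cell is thus covered by finitely many nearly right descendants. The remainder is a finite union of cells, to which the argument applies again. Almost every point therefore lies in arbitrarily small nearly right quadrilaterals, and by the same reasoning in arbitrarily small fat cells. By Eq. (12), the spread of its cells tends to zero.

It remains to control the side ratio. For a quadrilateral let $s$ be the sum of its spread and diameter. Almost every point lies in a fat quadrilateral for which $s$ is arbitrarily small, uniformly over all its descendants.

Rotating the side lines of a quadrilateral to a common tilt moves its vertices by $O(s)$ times its diameter, and gives a rectangle with some side ratio $\rho\ge1$. Suppose that $\rho$ lies in a fixed bounded range. By Eq. (11) the chord is parallel, up to $O(s)$, to a side of this rectangle. Comparison with the other chords through $\mathbf p$ shows that this is the shorter side, unless $\rho=1+O(s)$. Since the uniform distribution on a unit interval has standard deviation $1/\sqrt{12}$, each child has side ratio

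$$
\rho'=\max\{t\rho,\,1/(t\rho)\}+O(s),\qquad\text{for some }t\text{ with }|t-\tfrac12|\le\alpha/\sqrt{12}.\tag{15}
$$

In particular $\rho'\le\max\{0.6\rho,\rho_\alpha\}+O(s)$. Below the chosen fat quadrilateral the ratios therefore remain bounded, and after finitely many levels they exceed $\rho_\alpha$ by an arbitrarily small amount.

Call a cell *$\epsilon$-regular* if, for it and all its descendants, the infimum in Eq. (7) is at most $\epsilon$. We have shown that for every $\epsilon>0$ almost every point lies in an $\epsilon$-regular cell. This proves Eq. (7).

## 4 Asymptotic Comparison with k-means

We now show that *under Assumptions 1–3, with $\alpha=0$ and $D\ge C\log K$ as in Eq. (2),*

$$
\frac{3\sqrt3}5\le\liminf_{K\to\infty}\frac{SS(T_K)}{W_K}\le\limsup_{K\to\infty}\frac{SS(T_K)}{W_K}\le\frac{4\sqrt3}5,\tag{16}
$$

*and both outer inequalities are equalities for the uniform distribution on a square.*

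Put $I=\int_S\sqrt f$. The theorems of Zador and Fejes Tóth give $KW_K\to5I^2/(18\sqrt3)$ for every compactly supported planar density (see Graf and Luschgy, 2000). We must therefore show that the limit points of $K\,SS(T_K)/I^2$ lie in $[1/6,2/9]$.

Fix $\epsilon>0$. Choose a level $n$ at which $\kappa_A\le1+\epsilon$ for every cell, and the cells which are not $\epsilon$-regular have total area at most $\epsilon$. Take $\lambda$ and $\delta$ as in Section 2. By Eq. (6), $\lambda\asymp\delta^4\to0$ as $K\to\infty$, so eventually all leaves lie strictly below level $n$.

Internal nodes have diameter greater than $c\delta$. By Eq. (4), for large $K$ the irregular cells at level $n$ thus contain $O(\epsilon\lambda^{-1/2})$ leaves, and these contribute $O(\epsilon\lambda^{1/2})$ to the sum-of-squares.

Consider any other leaf $B$, with side ratio $\rho\in[1,2]$, and put $z=|B|\sqrt{f(\boldsymbol\mu_B)/\lambda}$. The following relations hold up to relative errors which tend to zero with $\epsilon$. Halving the longer side $a$ of a rectangle $R$ gains $f|R|a^2/16$. Gains therefore decrease down the tree inside a regular cell, and so the parent of $B$ has gain at least $\lambda$. The gain of $B$ is $\lambda z^2\rho/16$, and that of its parent is $\lambda z^2/(2\rho)$. Hence

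$$
\sqrt{2\rho}\le z\le\frac4{\sqrt\rho},\qquad SS(B)=\frac{\lambda w}{12},\qquad w:=z^2\Big(\rho+\frac1\rho\Big).\tag{17}
$$

Moreover, $\sqrt\lambda\sum_Bz$ is a Riemann sum for $I$. Writing bars for averages over these leaves, we obtain

$$
\frac{K\,SS(T_K)}{I^2}=\frac{\bar w}{12\,\bar z^2}+o(1),
$$

as first $K\to\infty$ and then $\epsilon\to0$. Since $w\ge2z^2$, we have $\bar w\ge2\bar z^2$, which gives the lower bound $1/6$.

For the upper bound, we claim that $w\le8\sqrt2z-12$ on the region in Eq. (17). By convexity in $z$ it suffices to check the two endpoints. With $u=1/\rho$, the required inequalities are

$$
\rho^2+7\le8\sqrt\rho\quad(1\le\rho\le2),\qquad 4u^2+7\le8\sqrt{2u}\quad(\tfrac12\le u\le1).
$$

Each compares a convex function with a concave one and holds at both ends of its interval, so the claim follows. Thus $\bar w\le8\sqrt2\bar z-12\le\frac83\bar z^2$, which gives the upper bound $2/9$.

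For the uniform distribution on the unit square, the cells alternate between squares and rectangles of side ratio two. Gains decrease strictly with the level, so pruning removes the deepest splits first. When $K=4^n$ all leaves are squares and $K\,SS(T_K)=1/6$. When $K=\lfloor\frac83 4^n\rfloor$, asymptotically one third of the $2\cdot4^n$ rectangles are split, and $K\,SS(T_K)\to2/9$. Both constants in Eq. (16) are therefore attained.

## 5 Conclusions

Under the stated assumptions, minimum density splitting followed by greedy pruning is within a constant factor of optimal $k$-means. In the plane the cells become rectangles, and for splits through the mean the asymptotic excess error lies between about 3.9% and 38.6%.

These results concern globally optimal population splits, and do not address the error of incremental estimation. The constant in Eq. (2) grows rapidly with $d$ and $\kappa$. The constant $\alpha_0$ comes from compactness, so we have not shown that Eq. (7) covers the value $0.1$ used by Hofmeyr (2021). Whether cells converge to boxes in three or more dimensions remains open.

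## Appendix

### Derivation of properties (i)–(iii)

Let $w$ be the width of $A$ in direction $\mathbf v$, and put $Y=\mathbf v^\top X-\min_{\mathbf x\in A}\mathbf v^\top\mathbf x$. Use the subscript $u$ for moments under the uniform distribution on $A$. The Minkowski–Radon inequality gives $E_uY\ge w/(d+1)$. Also $\operatorname{Var}_uY\le(E_uY)^2$, because a convex body with identity covariance contains the unit ball about its centroid (Kannan et al., 1995, Theorem 4.1).

The conditional density of $X$ relative to the uniform distribution lies in $[a,\kappa a]$ for some $a\ge1/\kappa$. Conditionally on $X\in A$ we therefore have

$$
EY\ge aE_uY\ge\frac w{\kappa(d+1)},\qquad\operatorname{Var}Y\le\kappa a\operatorname{Var}_uY\le\kappa^2(EY)^2.
$$

By Assumption 2, a feasible hyperplane is at distance at least $c_1w$ from both parallel supporting hyperplanes, where $c_1=1/(2\kappa(d+1))$. In particular, the objective in Eq. (1) is continuous on the compact feasible set, and the minimum is attained. Shrinking $A$ by the factor $c_1$ about either point of support places it inside the corresponding child.

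Some section normal to $\mathbf v$ has $(d-1)$-dimensional volume at least $|A|/w$. Shrinking it towards a point of support shows that the chosen section has volume at least $c_1^{d-1}|A|/w$. On the other hand, the section through $\boldsymbol\mu_A$ normal to a diameter has volume at most $d|A|/\operatorname{diam}A$, since $A$ contains the cones over it from the ends of that diameter. Optimality gives $w\ge c_1^{d-1}\operatorname{diam}A/(\kappa d)$, which proves (i).

For (ii), we have

$$
G(A)=\frac{P(A')P(A'')}{P(A)}\,\|\boldsymbol\mu_{A'}-\boldsymbol\mu_{A''}\|^2.
$$

By (i), both children have probability at least $cP(A)$. The bound on $EY$, applied within a child, places its mean at distance at least $c\operatorname{diam}A$ from the splitting hyperplane. This gives the lower bound, and the upper bounds are immediate.

For (iii), let $A=A_0\supset\dots\supset A_n$ be successive cells with $\operatorname{diam}A_n>\frac12\operatorname{diam}A$. By (i), each $A_j$ with $j<n$ contains a point at distance at least $\frac c2\operatorname{diam}A$ from $A_{j+1}$. These $n$ points lie in $A$ and are separated from one another by that distance, so $n$ is bounded in terms of $c$ and $d$.

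### Derivation of property (iv)

The means of the roots converge to the centroid of $A$. Along a subsequence the splitting lines converge to a line through that centroid. Chord length is continuous, jointly in the body and the line, at lines which meet the interior. Comparison with the lines through the means shows that the limiting chord is a shortest one through the centroid. The children converge as well, and a diagonal argument gives the limiting exact tree.

Let $Q$ be a nearly right quadrilateral in that tree. By (iii) it has a descendant $Q'$ in its interior. Write $Q'=Q\cap F$, where $F$ is the intersection of the half-planes leading from $Q$ to $Q'$, and let $Q_n$ and $F_n$ be the corresponding sets in the approximating trees.

Both $Q_n\cap F_n$ and $Q\cap F_n$ converge to $Q'$. For large $n$ both therefore lie in $Q\cap Q_n$, and so they coincide. Every chord between $Q$ and $Q'$ joins interior points of opposite sides, and this property survives small perturbations of the lines. Hence $Q\cap F_n$ is a quadrilateral whose spread converges to that of $Q'$, which is less than $18^\circ$.

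### Convergence of the side ratios at even and odd levels

Let $\alpha=0$. Among the cells at level $n$ with $(\operatorname{diam}A)^2\le3|A|$, the points within $n^{-2}\operatorname{diam}A$ of the boundary of their cell have total area $O(n^{-2})$. By Eq. (7), the Borel–Cantelli lemma and (iii), for almost every $\mathbf x$ all four sides of $A_n(\mathbf x)$ are replaced within $O(\log n)$ levels.

Let $s_n$ be the sum of the spread and diameter of $A_n(\mathbf x)$, and divide the branch into successive periods in which all four sides are replaced. The $j$-th period has length $O(\log j)$. By Eq. (12) and (iii), $s_n$ is exponentially small in $j$ throughout it. Thus $\sum_ns_n<\infty$.

With $u_n=\log_2\rho_n$, Eq. (15) reads $u_{n+1}=|u_n-1|+O(s_n)$. Eventually $u_n\le2$, so $(u_n-1)_+$ is summable, and hence so is $|u_{n+1}+u_n-1|$. It follows that $u_{2n}$ and $u_{2n+1}$ converge to non-negative limits whose sum is one, as required.

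### Eq. (7) holds for finite Gaussian mixtures

Let $f$ be a finite Gaussian mixture on $\mathbb R^2$, and let $\alpha=0$. Assumptions 1–3 hold within every bounded cell, and there are countably many cells. It therefore suffices to show that, for closed cells $A_n$ along a branch containing $\mathbf x$, the set $A_\infty=\bigcap_nA_n$ is a single point. By convexity, the cells are then eventually bounded.

If $A_\infty$ had an interior, the means $\boldsymbol\mu_{A_n}$ would converge to an interior point of it. Late splitting lines would then divide $A_\infty$, which is impossible.

Suppose that $A_\infty$ is one-dimensional, and choose coordinates in which it contains $[-a,a]\times\{0\}$ for some $a>0$. Let $w_n$ be the length of the vertical chord of $A_n$ through the origin, so that $w_n\to0$. Stretch the second coordinate by $1/w_n$. The stretched cells contain $A_\infty$ and a vertical unit segment, and by convexity they lie in $\{|x_2|\le1+|x_1|/a\}$. Along a subsequence they converge locally to a convex set with non-empty interior, whose horizontal projection is $A_\infty$.

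The densities $f(x_1,w_nx_2)$ converge to $f(x_1,0)$, and their Gaussian tails permit dominated convergence. The stretched means therefore converge to an interior point of the limiting set. Along a further subsequence the stretched splitting lines converge to a line through this point. That line has $A_\infty$ on one side, and so is not vertical.

The original splitting chords thus contain segments, within a fixed bounded region, whose lengths are bounded away from zero. Their density integrals are bounded away from zero as well. However, the vertical chords through the means are feasible and have integrals $O(w_n)$. This contradicts optimality, and so $A_\infty$ is a single point.
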